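# Non-Adaptive Learning of Graphs and Hypergraphs from Noisy Tests in Nearly Constant Time per Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-detecting test reports whether a chosen vertex set contains an edge of a hidden graph. For Erdős–Rényi graphs with $n$ vertices and $\bar k$ expected edges, Ta and Scarlett recovered the graph from $O(\bar k\log n)$ noiseless non-adaptive tests in time $O(\bar k^{1+\delta}\log n)$, and Ta later reduced the time to $O(\bar k\log n)$. We give a scheme with $O(\bar k\log n)$ tests that tolerates noise and also applies to $r$-uniform hypergraphs. When the outcomes are supplied as a bit string packed into machine words, its decoding time is $O(\bar k\log^{(t)}n)$ for any fixed $t$, where $\log^{(t)}$ is the $t$-fold iterated logarithm. When they must be read one at a time, it takes the optimal $O(\bar k\log n)$. The graph need not be random: every graph with $k$ edges and maximum degree $\Delta$ is recovered within the same bounds, with $k+\Delta^2$ in place of $\bar k$. Under noise with false negatives, a matching converse determines the order of the optimal number of tests for every family of uniform hypergraphs closed under isomorphism and edge deletion.

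## I. Introduction

In graph learning with edge-detecting queries, the vertices of a graph are known and its edges are hidden. A test selects some vertices and reveals whether they span an edge. This is a constrained form of group testing, and it models experiments that show whether a mixture reacts without showing which ingredients are responsible. Reactions with $r$ ingredients lead to the same problem for $r$-uniform hypergraphs.

We consider *non-adaptive* schemes, which choose every test before seeing any outcome. For arbitrary graphs with $k$ edges, such schemes need a number of tests that is quadratic in $k$ [6]. Recent work has therefore concentrated on the Erdős–Rényi (ER) model with $\bar k=\Theta(n^{2\theta})$ expected edges, $\theta\in(0,1)$, where $\Theta(\bar k\log n)$ tests are necessary and sufficient [4].

With this number of tests, Ta and Scarlett [1] achieved decoding time $O(\bar k^{1+\delta}\log n)$ for any fixed $\delta>0$. They asked for faster decoding, an extension to hypergraphs, and tolerance to noise. Ta [2] then achieved time $O(\bar k\log n)$. For ER hypergraphs, the best time we know of with an order-optimal number of tests is $\bar k^{2-1/r}$ up to logarithmic factors, due to Pham and Ta [3]. All three results assume noiseless tests and a random input.

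This paper removes both assumptions and brings the decoding time close to the size of the output. Three obstacles arise.

- Binary splitting discards a candidate after one negative test, which loses true edges under noise.
- In a worst-case hypergraph, many edges can share vertices, so the right measure of difficulty is not the number of edges.
- Spending $o(\log n)$ time per edge calls for very small subproblems. Some of these will be overloaded, and the decoder must recognize all such failures just as quickly.

### A. Related Work

Li, Fresacher and Scarlett [4] analyzed Bernoulli designs for ER graphs, and Austhof, Reyzin and Tani [5] did so for ER hypergraphs. Both papers also give fast decoders that use extra logarithmic factors in the number of tests. The schemes in [1]–[3] build on binary splitting for group testing [8], [9]. Fast decoders for noisy group testing appear in [10]–[14]. They do not apply directly here, because a test cannot contain an arbitrary set of potential edges.

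Several of our ingredients come from earlier work.

- Splitting the input into subgraphs induced by unions of blocks is from [1]. Related reductions appear in [11], [12], [17].
- Sampling rates governed by the degrees of vertex sets occur in the adaptive algorithm of Angluin and Chen [7].
- Our voting rule is a form of noisy COMP [15], and the use of Reed–Solomon list recovery in group testing goes back to [16].
- Reading an encoded name from tests that isolate an item is from [14]. Bit-mixing coding [13] first finds short identifiers and then reads the names, and [12] spreads a name over several batches.
- Lemma 6 uses the moment method for subgraph counts, as in [18].

Table lookup and bitwise parallelism are standard. What we add is a word-parallel check that remains sound on overloaded subproblems, a hierarchy of subproblems built on this check, and a converse that identifies the right parameter.

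### B. Overview of Techniques and Contributions

Our bounds are stated in terms of the *load* $K$ of the input (Section II-A). For a graph, the load is $\max\{k,\Delta^2\}$. For an ER hypergraph, it is $O(\bar k)$ with high probability.

*a) A self-checking scheme.* Section III treats subproblems of load $O(s^r)$, where $s$ ranges from a constant to $O(\log n)$. The decoder recovers the subproblem with short random tags in place of its vertices, reads the name behind each tag, and checks the result on fresh tests. It gives up with probability at most $e^{-s}$. It returns a *wrong* answer only with probability polynomially small in $n$, however large the true load is. For small $s$, it runs in time $\mathrm{poly}(s)$, independently of $n$.

*b) Nested partitions.* Section IV places this scheme on a hierarchy of random partitions. Decoding runs from the finest level to the coarsest, the reverse of binary splitting, and a subproblem is opened only if one of its children gives up. Failures are so rare that $O(t)$ levels connect $s\approx\log^{(t+1)}n$ to $s\approx\log n$. This gives our main result, Theorem 2: $O(tK\log n)$ tests and decoding time $O(K\log^{(t)}n)$.

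*c) A converse.* Theorem 3 shows that, under noise with false negatives, $\Omega(K\log(K/\delta))$ tests are needed for error probability $\delta$. This holds even if the input is known up to relabeling and the deletion of one edge.

Table I compares the results. Times below $\bar k\log n$ require packed outcomes, since by counting, any decoder must read $\Omega(\bar k\log n)$ outcome bits.

| Reference | Input | Noise | Tests | Decoding time |
|---|---|---|---|---|
| COMP [4], [5] | ER, any $r$ | no | $O(\bar k\log n)$ | $\Omega(n^r)$ |
| Ta–Scarlett [1] | ER, $r=2$ | no | $O(\bar k\log n)$ | $O(\bar k^{1+\delta}\log n)$ |
| Ta [2] | ER, $r=2$ | no | $O(\bar k\log n)$ | $O(\bar k\log n)$ |
| Pham–Ta [3] | ER, any $r$ | no | $O(\bar k\log n)$ | $\tilde O(\bar k^{2-1/r})$ |
| **Corollary 1**, bitwise | ER, any $r$ | yes | $O(\bar k\log n)$ | $O(\bar k\log n)$ |
| **Corollary 1**, packed | ER, any $r$ | yes | $O(\bar k\log n)$ | $O(\bar k\log^{(t)}n)$ |
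| **Theorem 2**, packed | any, load $\le K$ | yes | $O(K\log n)$ | $O(K\log^{(t)}n)$ |

*Table I. Non-adaptive schemes for fixed $r,t,\delta$, with $\bar k=\Theta(n^{r\theta})$ and $K=n^{\Omega(1)}$. For smaller $\bar k$ or $K$, our time bounds hold after $O(n^\epsilon)$ pre-processing.*

## II. Problem Setup and Preliminaries

Fix $r\ge2$. An *$r$-graph* $G=(V,E)$ has $V=[n]$ and $E\subseteq\binom Vr$, and we identify it with its edge set. A vertex is *active* if it lies in an edge. For $W\subseteq V$, we regard the induced subgraph $G[W]$ as an $r$-graph on $V$.

A test is a set $X\subseteq V$. Its noiseless outcome is $1$ if $X$ contains an edge, and $0$ otherwise. Independently across tests, a $0$ is flipped with probability $\rho_0$ and a $1$ with probability $\rho_1$. These are known constants with $\rho_0+\rho_1<1$, and either may be zero. We generate the noise from one independent uniform variable per test.

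A scheme consists of a random list of $T$ tests and a decoder that outputs $\widehat G$. For a fixed input, the error probability $P_e=\mathbb P[\widehat G\ne G]$ is taken over the scheme and the noise.

### A. Width and Load

Let $\deg(S)$ be the number of edges containing $S\subseteq V$, so that $\deg(\emptyset)=|E|$.

**Definition 1.** The *width* of $G$ is
$$w(G)=\max_{|S|<r}\deg(S)^{1/(r-|S|)},$$
and its *load* is $w(G)^r$.

Thus $w(G)\le d$ means that $\deg(S)\le d^{\,r-|S|}$ whenever $|S|\le r$. In that case $G$ has at most $d^r$ edges and at most $rd^r$ active vertices. The width is at most $n$ and does not increase when edges are deleted.

### B. Mathematical and Computational Assumptions

We use a word-RAM with $\Theta(\log n)$-bit words, random words, and unit-cost arithmetic, shifts and bitwise operations. We distinguish two ways of accessing the outcomes.

- With *packed access*, they form a bit string in an order fixed by the design, and $O(\log n)$ consecutive bits can be read in $O(1)$ time.
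- With *bitwise access*, as in [1]–[3], each outcome costs one step.

We work with packed access. All results transfer to bitwise access after $O(T)$ time for packing.

Throughout, $A>0$ and $\epsilon\in(0,1)$ are fixed and $n$ is sufficiently large. Hidden constants depend only on $r,A,\epsilon,\rho_0,\rho_1$. We use two standard devices.

*Noise reduction.* For any constant $\rho>0$, we may assume that both flip probabilities are at most $\rho$. To arrange this, run the whole design $O(1)$ times and threshold the number of positive copies of each test. The threshold is a fixed Boolean formula, so it can be applied to a whole word in $O(1)$ time when that word is read.

*Tables and hashing.* After $O(n^\epsilon)$ pre-processing, the Hamming weight of an $O(\log n)$-bit string can be computed in $O(1)$ time. So can a product in a fixed binary field whose elements have $\Theta(\log n)$ bits. Such a field can be constructed in polylogarithmic time [20]. Multiplication is bilinear, so it suffices to cut the operands into $O(1)$ pieces of at most $(\epsilon/4)\log_2n$ bits and tabulate the products of pieces. A random polynomial of degree less than $u$ then gives a $u$-wise independent uniform map between $O(\log n)$-bit strings, with evaluation time $O(u)$.

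### C. Typical Graphs

In the model $\mathrm{ER}_r(n,q)$, each $r$-set is an edge independently with probability $q$, and $\bar k=q\binom nr$. We need only one property of this model, proved in Appendix B.

**Lemma 1.** *If $G\sim\mathrm{ER}_r(n,q)$ and $\bar k\to\infty$, then $w(G)\le7r^r\bar k^{1/r}$ with probability $1-o(1)$.*

## III. A Self-Checking Scheme for Small Width

This section constructs the *local scheme* that will be run on each subproblem. We write $H$ for its unknown input. Set
$$s_0=\lceil(A+r+1)\ln n\rceil,\qquad s_*=(\ln n)^{1/(r+2)}.$$
The scheme has an integer parameter $s\in[s_{\min},s_0]$, where $s_{\min}\ge16$ is a large constant, and a real parameter $d\in[1,9rs]$.

Let $\ell=\lceil rd^r\rceil+r$, and let $p$ be the power of two with $2^{-r-6}<pd\le2^{-r-5}$. Then $\ell=\mathrm{poly}(s)$ and $p^{-r}=O(d^r)$. We reduce the flip probabilities to at most
$$\rho=(2e^{2\beta})^{-16},\qquad\text{where }\beta=8(A+r+2)/\epsilon.$$

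### A. Testing Procedure

Let $\lambda:V\to\Sigma$ be a labeling. A *pool* is a random set $R\subseteq\Sigma$ that contains each label with probability $p$, with $2r$-wise independent memberships. Its test is $\lambda^{-1}(R)$. A *batch of strength $z$ for $\lambda$* consists of the tests of $\lceil3zp^{-r}\rceil$ independent pools. We write $\lambda(H)=\{\lambda(f):f\in H\}$.

The design has three stages. Separate random choices are independent.

**Stage 1 (tags).** Let $\kappa=\lceil2\sqrt s\rceil$, and fix distinct points $\alpha_1,\dots,\alpha_{3\kappa}\in\mathbb F_{2^\kappa}$. Give each vertex $v$ an independent *tag* $\tau(v)$, which is a uniform polynomial of degree less than $\kappa$ over this field. A tag has $\kappa^2=O(s)$ bits.

For each $i\in[3\kappa]$, use a batch of strength $(r+1)\kappa$ for the labeling $\lambda_i(v)=\tau(v)(\alpha_i)$. Add a *final batch* of strength $(r+1)\kappa^2$ for the labeling $\tau$. All outcomes of this stage are stored consecutively.

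**Stage 2 (names).** Let $N$ be the power of two with $\frac\epsilon8\log_2n<N\le\frac\epsilon4\log_2n$. A Hamming ball of radius $N/4$ in $\{0,1\}^N$ has at most $2^{7N/8}$ points. The greedy construction therefore gives a code of length $N$ with $2^{N/8}$ codewords and distance greater than $N/4$.

Split the binary name of $v$ into $c=O(1)$ pieces of $N/8$ bits, padding if needed. Their codewords form the rows of a $c\times N$ matrix $\mathrm{cw}(v)$. Divide the columns into $m=\min\{N,2^{\lceil\log_2s\rceil}\}$ equal intervals, called *chunks*. Since $s_0\le\beta N$, we have
$$s/\beta\le m\le2s.\tag{1}$$

In a *marked pool*, each tag is *plain* with probability $p/2$, a *probe* with probability $p/2$, and absent otherwise. These choices are $2r$-wise independent. For each chunk, draw $\lceil2(2/p)^r\ln(1/\rho)\rceil$ marked pools. For each such pool, each row $a$, and each column $b$ of the chunk, test the set
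$$\{v:\tau(v)\text{ is plain}\}\cup\{v:\tau(v)\text{ is a probe and }\mathrm{cw}(v)_{ab}=1\}.\tag{2}$$
For a given pool and row, the outcomes are stored consecutively.

**Stage 3 (check).** Let $g$ be the least power of two with $g\ge2s\ell^2$, and let $L=\lceil8s_0/\ln s\rceil=O(\log n)$. Draw $\log_2g$ independent maps $V\to\{0,1\}^L$, each $\ell$-wise independent and uniform. The $i$-th bits of their values at $v$ form a label $\chi_i(v)\in\{0,1\}^{\log_2g}$.

For each $i\in[L]$, use a batch of strength $\ln(2sg^r)$ for $\chi_i$. These batches are interleaved, so that the outcomes of their $j$-th tests form one $L$-bit string. Likewise, for each label and each $j$, we store its memberships in the $j$-th pools as one $L$-bit string.

### B. Decoding Procedure

An $r$-set of labels *passes* a batch if, among the pools containing it, more have a positive outcome than a negative one. The decoder returns either an $r$-graph or the failure symbol $\perp$.

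**Stage 1.**

1. For each $i\in[3\kappa]$, let $\Lambda_i$ be the union of all $r$-sets that pass batch $i$.
2. Form the *shortlist* of tags $y$ for which at least $\kappa$ indices $i$ satisfy both $|\Lambda_i|\le\ell$ and $y(\alpha_i)\in\Lambda_i$.
3. Let $\Gamma$ consist of the $r$-subsets of the shortlist that pass the final batch. Return $\perp$ if $|\Gamma|>d^r$.

**Stage 2.** Call a marked pool *private* for a tag $y$ if its non-absent tags contain exactly one member of $\Gamma$, and $y$ is the unique probe in that member.

1. For each tag $y$ occurring in $\Gamma$, fill a $c\times N$ matrix chunk by chunk. Use the outcomes of the chunk's first private pool for $y$, or zeros if there is none.
2. Decode each row to a nearest codeword, obtaining a name for $y$.
3. Replace the tags in $\Gamma$ by their names to obtain $\widehat H$. Return $\perp$ unless $\widehat H$ is an $r$-graph on $V$ of width at most $d$.

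**Stage 3.** Say that $i\in[L]$ *agrees* if $\chi_i$ is injective on the active vertices of $\widehat H$, and the $r$-sets passing its batch are exactly the members of $\chi_i(\widehat H)$. Accept and return $\widehat H$ if more than $L/2$ indices agree. Otherwise return $\perp$.

The decoder uses the pools and the maps $\chi_i$, but it never evaluates $\tau$.

### C. Algorithmic Guarantees

**Theorem 1.** *There are constants $C\ge1$ and $s_{\min}$ such that, for all $s$ and $d$ as above, the local scheme uses $O(d^r\log n)$ tests and has the following properties.*

*(a) For every $r$-graph $H$, of any width, the output lies outside $\{H,\perp\}$ with probability at most $e^{-2s_0}$.*

*(b) If $w(H)\le d$, the output is $H$ with probability at least $1-\frac12e^{-s}$.*

*(c) The decoding time is always at most*
$$F(s)=\begin{cases}s^C,&s\le s_*,\\ \exp(C\sqrt s\ln s),&s>s_*.\end{cases}$$
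*Pre-processing takes $O(n^\epsilon)$ time for tables shared by all $(s,d)$, and $n^{o(1)}$ further time for the given design.*

The proof uses one lemma on voting and one lemma for each stage.

**Lemma 2.** *Fix a labeling $\lambda$ and an $r$-set $x$ of labels, and draw a batch of strength $z$.*

*(i) If $x\in\lambda(H)$, then $x$ passes with probability at least $1-e^{-z}$, whatever the width of $H$.*

*(ii) If $w(H)\le d$, $\lambda$ is injective on the active vertices, and $x\notin\lambda(H)$, then $x$ passes with probability at most $e^{-z}$.*

*Proof.* Suppose first that $w(H)\le d$ and $\lambda$ is injective on the active vertices, so that $\lambda(H)$ has width at most $d$. Group its members other than $x$ by their intersection $S$ with $x$. By $2r$-wise independence, a pool $R$ satisfies
$$\mathbb P\big[R\text{ contains a member of }\lambda(H)\setminus\{x\}\,\big|\,x\subseteq R\big]\le\sum_{S\subsetneq x}(dp)^{r-|S|}\le2^rdp\le\frac1{32}.\tag{3}$$

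In case (ii), a pool containing $x$ therefore votes wrongly with probability at most $\frac1{32}+\rho\le\frac1{10}$. In case (i), its test contains an edge, so this probability is at most $\rho$.

Let $\xi$ be $1$ for a correct vote, $-1$ for a wrong vote, and $0$ if $x\not\subseteq R$. In both cases,
$$\mathbb E[e^{-\xi}]\le1-p^r\big(1-0.9e^{-1}-0.1e\big)\le e^{-p^r/3}.$$
The pools are independent. By Markov's inequality, the sum of the $\lceil3zp^{-r}\rceil$ values of $\xi$ is nonpositive with probability at most $e^{-z}$. ∎

**Lemma 3.** *If $w(H)\le d$, then with probability at least $1-e^{-2s}$, the map $\tau$ is injective on the active vertices and $\Gamma=\tau(H)$.*

*Proof.* Say that an index $i$ *collides* if $\lambda_i$ is not injective on the active vertices. This has probability at most $\ell^22^{-\kappa}$. The values of a uniform tag at any $\kappa$ points are independent, so any $\kappa$ of the labelings $\lambda_i$ are independent. By a union bound, at least $\kappa$ indices collide with probability at most $2^{3\kappa}(\ell^22^{-\kappa})^\kappa$.

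Now condition on $\tau$. Say that a non-colliding index *errs* if its passing sets are not exactly $\lambda_i(H)$. By Lemma 2, this has probability at most $2^{\kappa r}e^{-(r+1)\kappa}\le2^{-\kappa}$, independently across indices. Hence at least $\kappa$ indices err with probability at most $2^{3\kappa}2^{-\kappa^2}$.

Outside these two events, more than $\kappa$ indices neither collide nor err. For each of them, $\Lambda_i$ is exactly the set of labels of active vertices. Thus $\tau$ is injective on the active vertices, and all their tags are shortlisted.

Given such an injective $\tau$, Lemma 2 shows that the final batch misclassifies some $r$-set of tags with probability at most $2^{\kappa^2r}e^{-(r+1)\kappa^2}\le2^{-\kappa^2}$. The total failure probability is at most
$$3(8\ell^2)^\kappa2^{-\kappa^2}\le e^{O(\sqrt s\ln s)}2^{-4s}\le e^{-2s},$$
provided that $s_{\min}$ is large enough. ∎

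**Lemma 4.** *Suppose that $w(H)\le d$. Conditioned on the success event of Lemma 3, Stage 2 produces $\widehat H=H$ with probability at least $1-(c+1)\ell e^{-2s}$.*

*Proof.* Fix an active vertex $v$ and an edge $f\ni v$. In a pool that is private for $\tau(v)$, only one edge of $H$ can lie in the test (2). That edge contains $v$, and its other vertices have plain tags. The noiseless outcome is therefore $\mathrm{cw}(v)_{ab}$.

With probability $(p/2)^r$, a marked pool makes $\tau(v)$ a probe and the other tags of $f$ plain. Given this, the calculation in (3) shows that it contains another member of $\Gamma$ with probability at most $1/32$. So it is private for $\tau(v)$ with probability at least $\frac12(p/2)^r$. Each chunk thus lacks a private pool with probability at most $\rho$, independently of the other chunks.

By (1) and (A2) in Appendix A, at least $m/16$ chunks lack one with probability at most
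$$2^m\rho^{m/16}=e^{-2\beta m}\le e^{-2s}.$$

The choice of outcomes to copy is independent of the noise in Stage 2. In any one row, at least $N/16$ copied outcomes are therefore flipped with probability at most $2^N\rho^{N/16}\le e^{-2s}$.

Outside these $c+1$ events, every row has fewer than $N/8$ errors and is decoded correctly. A union bound over the active vertices completes the proof. ∎

The next lemma makes no assumption on the true input. This is what allows overloaded subproblems to be recognized.

**Lemma 5.** *Fix any $r$-graph $H$ and any candidate $\widehat H$ with $w(\widehat H)\le d$. With probability at least $1-e^{-2s_0}$, Stage 3 accepts if and only if $\widehat H=H$.*

*Proof.* In each of two cases, we define a set $U$ of at most $\ell$ vertices and a notion of a *good* index. Note that $\chi_i$ fails to be injective on such a set with probability at most $\ell^2/g\le1/(2s)$.

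*Case 1: $H\subseteq\widehat H$.* Then $w(H)\le d$. Let $U$ be the set of active vertices of $\widehat H$. Call $i$ good if $\chi_i$ is injective on $U$ and the passing sets are exactly $\chi_i(H)$. By Lemma 2 and a union bound over at most $g^r$ sets, $i$ is good with probability at least $1-1/s$. A good index agrees if and only if $H=\widehat H$.

*Case 2: there is an edge $f\in H\setminus\widehat H$.* Let $U$ be the union of $f$ and the active vertices of $\widehat H$. Call $i$ good if $\chi_i$ is injective on $U$ and $\chi_i(f)$ passes. By Lemma 2(i), this has probability at least $1-1/s$. A good index does not agree, because $\chi_i(f)\notin\chi_i(\widehat H)$.

In both cases, goodness is determined by $\chi_i|_U$ together with the pools and noise variables of batch $i$. In Case 1, this holds because all edges lie in $U$. In Case 2, it holds because every pool containing $\chi_i(f)$ has noiseless outcome $1$.

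By $\ell$-wise independence, the restrictions $\chi_1|_U,\dots,\chi_L|_U$ are independent. Hence the indices are good independently. By (A2) and $s\ge16$, at least $L/2$ of them are not good with probability at most
$$2^Ls^{-L/2}\le s^{-L/4}\le e^{-2s_0}.$$
Otherwise the decision is correct. ∎

*Proof of Theorem 1.*

**Decoding time.** In Stage 1, the sets $\Lambda_i$ are found by enumeration in time $2^{\kappa r}\mathrm{poly}(s)$. To build the shortlist, choose $\kappa$ indices with $|\Lambda_i|\le\ell$, choose one value from each list, and interpolate. There are at most $(8\ell)^\kappa$ choices. Including the enumeration of $r$-subsets of the shortlist, this stage takes time $\exp(O(\sqrt s\ln s))$.

Stage 1 has $O(d^r\kappa^2)=O(s^{r+1})$ tests, which is $o(\log n)$ when $s\le s_*$. In that case we tabulate its output for every possible outcome string, in total time $n^{o(1)}$. The stage then consists of one lookup, which returns $\perp$ or at most $d^r$ sets.

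In Stage 2, the numbers of tags, chunks and marked pools are all $\mathrm{poly}(s)$. Testing privacy takes $\mathrm{poly}(s)$ time, and copying a chunk takes $O(1)$ word operations. The code and a nearest-codeword table are built in time $4^N\mathrm{poly}(N)=O(n^\epsilon)$, after which a row is decoded in $O(1)$ time. The width of $\widehat H$ is checked in $\mathrm{poly}(s)$ time by enumerating subsets of its edges.

In Stage 3, whether $i$ agrees depends on three kinds of bits: the outcomes of batch $i$, the memberships of its pools, and the labels $\chi_i(v)$ of the active vertices of $\widehat H$. A Boolean circuit of size $\mathrm{poly}(s)$ decides agreement. It compares the labels pairwise and, for each of the at most $g^r$ sets of labels, counts votes and tests membership in $\chi_i(\widehat H)$.

This circuit is the same for every $i$, and each of its inputs is available for all $i$ at once as an $L$-bit string. Since $L=O(\log n)$, each gate can be evaluated for all $i$ with $O(1)$ bitwise operations. One Hamming-weight computation then gives the decision. Stage 3 thus takes $\mathrm{poly}(s)$ time, including the hash evaluations. This proves (c).

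**Error probability.** The candidate $\widehat H$ is independent of the design and noise of Stage 3, so Lemma 5 gives (a). If $w(H)\le d$, Lemmas 3–5 bound the failure probability by $(2+(c+1)\ell)e^{-2s}$. This is at most $\frac12e^{-s}$ for large $s_{\min}$, which gives (b).

**Number of tests.** The three stages use $O(d^rs)$, $O(d^rcN)$ and $O(d^rL\ln s)$ tests, respectively. Each of these is $O(d^r\log n)$. ∎

## IV. Fast Decoding via Nested Partitions

We now consider an arbitrary $r$-graph $G$ of load at most $K$, where $K\in[1,n^r]$ is known. Write $D=K^{1/r}$. The local scheme is fast for small $s$ and reliable for large $s$, and we combine several values of $s$ to obtain both properties.

### A. Levels and Regions

Define $\log^{(0)}n=n$ and $\log^{(t)}n=\max\{1,\log_2\log^{(t-1)}n\}$. Fix an integer $t\ge1$. Enlarge $s_{\min}$, which preserves Theorem 1, so that every $s\ge s_{\min}$ satisfies
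$$\lceil2C\sqrt s\ln s\rceil\le s^{2/3},\qquad\big\lceil2C\ln\lceil2C\ln s\rceil\big\rceil\le\log_2s,\qquad(2s)^re^{-s}\le\tfrac12.\tag{4}$$
Starting from $s_0$, set
$$s_{j+1}=\max\{s_{\min},\lceil2\ln F(s_j)\rceil\}.\tag{5}$$

The first inequality in (4) gives $s_{j+1}\le\max\{s_{\min},s_j^{2/3}\}$. So the sequence decreases strictly until it reaches $s_{\min}$, where it stays. It also follows that $s_{j_0}\le s_*\le\log_2n$ for some constant $j_0$. For $j\ge j_0$, the second inequality gives $s_{j+2}\le\max\{s_{\min},\log_2s_j\}$.

Let $J$ be the smaller of $j_0+2t$ and the first index with $s_j=s_{\min}$. Then $s_J\le s_*$ and $s_J\le\max\{s_{\min},\log^{(t+1)}n\}$. Therefore
$$J=O(t),\qquad J\le s_0,\qquad F(s_J)=s_J^C=O(\log^{(t)}n).\tag{6}$$

For $0\le j\le J$, let $d_j=\min\{D,9rs_j\}$, and let $b_j$ be the least power of two with $b_j\ge\max\{1,rD/s_j\}$. Either $b_j=1$ or $b_j<2rD/s_j$, so
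$$b_j^r\le b_j^rd_j^r\le(18r^2)^rK.\tag{7}$$

Assign each vertex independently and uniformly to one of $b_J$ *blocks* at level $J$. Since $b_j$ divides $b_{j+1}$, we can form the $b_j$ blocks at level $j$ by merging equal numbers of consecutive blocks at level $j+1$.

A *region* at level $j$ is an ordered $r$-tuple of blocks at that level, with repetition allowed. Its vertex set is their union. Its *parent* is obtained by replacing each block with the block containing it at level $j-1$. Every edge lies in some region at level $J$, and hence in all ancestors of that region.

### B. High-Probability Properties of Regions

**Lemma 6.** *Suppose that $w(G)\le D$ and $s\ge1$ is an integer. Let $W$ contain each vertex independently with probability $\pi$, where $0<\pi\le s/D$. Then*
$$\mathbb P[w(G[W])>9rs]\le(2s)^re^{-2s}.$$

*Proof.* Fix an edge $f$ and a set $S\subsetneq f$, and put $a=r-|S|$. Let $Z$ be the number of edges of $G[W]$ that contain $S$. For any $U\supseteq S$, grouping the edges that contain $S$ by their intersection with $U$ gives
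$$\mathbb E[Z\mid U\subseteq W]\le\sum_{i=0}^a\binom{|U|}i(D\pi)^{a-i}\le(|U|+s)^a.\tag{8}$$

Expand $Z^{2s}$ as a sum over sequences of $2s$ edges containing $S$. Sum over one edge at a time, starting with the last. At each step, apply (8) with $U$ equal to the union of $f$ and the preceding edges, so that $|U|\le2rs$. This yields
$$\mathbb E[Z^{2s}\mid f\subseteq W]\le(3rs)^{2sa}.$$
By Markov's inequality, $\mathbb P[Z>(9rs)^a\mid f\subseteq W]\le3^{-2sa}\le e^{-2s}$.

If $w(G[W])>9rs$, then $Z>(9rs)^a$ for some edge $f\subseteq W$ and some $S\subsetneq f$. There are at most $D^r$ edges, and each lies in $W$ with probability $\pi^r$. A union bound gives $D^r\pi^r2^re^{-2s}\le(2s)^re^{-2s}$. ∎

### C. Testing and Decoding Procedures

**Algorithm 1 (Testing).** For each level $j=0,\dots,J$:

1. Draw one local design with parameters $(s_j,d_j)$, independently of the blocks.
2. For each region at level $j$, with vertex set $W$, perform the test $X\cap W$ for every test $X$ of this design. Store the outcomes in the order of the local design.

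The outcomes for a region are distributed exactly as those of the local design on input $G[W]$. All regions at a level share one design, so they also share its tables.

**Algorithm 2 (Decoding).**

1. Set $\widehat G=\emptyset$. Let $Q_J$ contain all regions at level $J$, and set $Q_j=\emptyset$ for $j<J$.
2. For $j=J,J-1,\dots,0$, run the local decoder on each region in $Q_j$.
   - If it returns an $r$-graph, add its edges to $\widehat G$.
   - If it returns $\perp$ and $j>0$, add the parent region to $Q_{j-1}$.
3. Return $\widehat G$.

The sets $Q_j$ and $\widehat G$ are kept in hash tables, so duplicates are removed in expected amortized constant time per insertion. The decoder does not need the assignment of vertices to blocks.

**Theorem 2.** *Fix $r\ge2$, $A>0$, $\epsilon\in(0,1)$, and noise parameters with $\rho_0+\rho_1<1$. Let $n$ be sufficiently large, let $K\in[1,n^r]$, and let $t\ge1$ be an integer, possibly depending on $n$. Algorithms 1 and 2 use $O(tK\log n)$ non-adaptive tests. For every $r$-graph $G$ of load at most $K$:*

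1. *The error probability is at most $n^{-A}$.*
2. *With packed access, the expected decoding time is $O(K\log^{(t)}n)$, after $O(n^\epsilon)$ pre-processing that does not depend on the outcomes.*

*If $K\ge n^\epsilon$, the time bound thus holds with the pre-processing included.*

*Proof.* Call a region *bad* if the local decoder, were it run there, would not return $G[W]$. At level $j$, the set $W$ contains each vertex independently with a common probability $\pi\le r/b_j\le s_j/D$. Also, $w(G[W])\le D$ always holds. By Lemma 6 and (4), we have $w(G[W])>d_j$ with probability at most $\frac12e^{-s_j}$. Theorem 1(b) then gives
$$\mathbb P[\text{a given region at level }j\text{ is bad}]\le e^{-s_j}.\tag{9}$$
We will not need independence between regions.

**Decoding time.** By (7), each level has $O(K)$ regions. For $j<J$, every region in $Q_j$ has a bad child, so (9) gives $\mathbb E|Q_j|=O(Ke^{-s_{j+1}})$. By (5), each such region costs at most $F(s_j)\le e^{s_{j+1}/2}$. The expected time is therefore
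$$O\Big(KF(s_J)+K\sum_{j<J}e^{-s_{j+1}/2}\Big).$$
The sum is $O(1)$, because $s_1,\dots,s_J$ are distinct positive integers. By (6), the expected time is $O(K\log^{(t)}n)$. Pre-processing takes $O(n^\epsilon)+(J+1)n^{o(1)}=O(n^\epsilon)$ time.

**Error probability.** Suppose that no region at level $0$ is bad, and that no region at any level would return a wrong $r$-graph. Then $\widehat G\subseteq G$.

Given an edge $f$, start at a level-$J$ region containing it and follow its ancestors. The first region on this chain that does not return $\perp$ exists, because the chain ends at level $0$. Algorithm 2 reaches that region and adds $f$. Hence $\widehat G=G$.

By (9) and Theorem 1(a),
$$P_e\le O(K)e^{-s_0}+O\big((J+1)K\big)e^{-2s_0}=O(n^{-A-1}),$$
which is at most $n^{-A}$ for large $n$.

**Number of tests.** By Theorem 1 and (7), level $j$ uses $O(b_j^rd_j^r\log n)=O(K\log n)$ tests. There are $O(t)$ levels. ∎

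**Corollary 1.** *Fix $r\ge2$, $t\ge1$, $\theta\in(0,1)$, and noise parameters with $\rho_0+\rho_1<1$. Let $G\sim\mathrm{ER}_r(n,q)$ with $\bar k=\Theta(n^{r\theta})$. There is a non-adaptive scheme with $O(\bar k\log n)$ tests that, with probability $1-o(1)$ and without pre-processing, recovers $G$ in time*

- *$O(\bar k\log^{(t)}n)$ with packed access;*
- *$O(\bar k\log n)$ with bitwise access.*

*The same bounds hold for any $\bar k\to\infty$ after $O(n^\epsilon)$ pre-processing.*

*Proof.* By Lemma 1, the load is at most $K=\min\{n^r,(7r^r)^r\bar k\}$ with probability $1-o(1)$. Apply Theorem 2 with $t+1$ in place of $t$. By Markov's inequality, the time exceeds $K\log^{(t)}n$ with probability $O(\log^{(t+1)}n/\log^{(t)}n)=o(1)$. When $\bar k=\Theta(n^{r\theta})$, take $\epsilon=\theta$, so that the decoder can build the tables itself in $O(\bar k)$ time. With bitwise access, packing adds $O(\bar k\log n)$ time. ∎

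**Remark 1.** Let $\log^*n$ be the least $t$ with $\log^{(t)}n=1$. With this $t$, Theorem 2 gives expected decoding time $O(K)$ from $O(K\log n\log^*n)$ tests. For ER inputs, this is constant time per output edge.

## V. A Matching Lower Bound

The load can be much larger than the number of edges. We now show that the number of tests must nevertheless grow with it. The reason is that the edges through a set of large degree are rarely tested alone.

Let $G$ be a nonempty $r$-graph with width $D\in[1,n]$ and load $K=D^r$. Choose $S$ attaining the maximum in Definition 1, and let $E_S$ be the set of edges containing $S$. Then
$$|E_S|=D^{r-|S|}\ge K^{1/r}.\tag{10}$$

**Lemma 7.** *There is a constant $C_r$ such that the following holds for every $f\in E_S$ and every integer $0\le x\le n$. A uniformly random $x$-subset $X$ of $V$ contains $f$ and no other edge with probability at most $C_r/K$.*

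*Proof.* Put $y=xD/n\le x$. Then $\mathbb P[f\subseteq X]\le(x/n)^r=y^r/K$, which suffices if $y<2r$. If $|E_S|=1$, then $K=1$ and there is nothing to prove. So assume that $y\ge2r$ and $|E_S|\ge2$.

Let $B$ contain each vertex independently with probability $1/D$. Let $Z$ count the edges $f'\in E_S\setminus\{f\}$ with $f'\setminus S\subseteq B$. By (10), $\mathbb EZ=1-1/|E_S|\ge\frac12$. For each $f'\in E_S$,
$$\mathbb E[Z\mid f'\setminus S\subseteq B]\le\sum_{S\subseteq S'\subseteq f'}\deg(S')D^{-(r-|S'|)}\le2^r.$$
Hence $\mathbb EZ^2\le2^r\mathbb EZ$, and Cauchy–Schwarz gives $\mathbb P[Z>0]\ge2^{-r-1}$.

Let $U$ be the union of $\lfloor y/4\rfloor$ independent copies of $B$, with the vertices of $f$ removed. Since $S\subseteq f$, the set $f\cup U$ contains no edge besides $f$ with probability at most $(1-2^{-r-1})^{\lfloor y/4\rfloor}$. The size $|U|$ is binomial with mean at most $x/4$. As $x-r\ge x/2$, (A1) gives $\mathbb P[|U|>x-r]\le e^{-y/12}$.

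Given its size, $U$ is a uniform subset of $V\setminus f$. Given $f\subseteq X$, the set $X\setminus f$ is a uniform $(x-r)$-subset of $V\setminus f$. Realize both as initial segments of one random ordering, so that $U\subseteq X$ whenever $|U|\le x-r$. The probability in the lemma is then at most
$$\frac{y^r}K\Big(e^{-y/12}+(1-2^{-r-1})^{\lfloor y/4\rfloor}\Big),$$
which is $O(1/K)$ uniformly in $y$. ∎

**Theorem 3.** *Let $G$ be a nonempty $r$-graph of load $K$, and let $0<\delta\le\frac14$. Suppose that a non-adaptive scheme with $T$ tests has error probability at most $\delta$ on every $r$-graph on $V$ that is isomorphic to $G$, or to $G$ with one edge deleted. Then $T=\Omega(K)$. If $\rho_1>0$, then*
$$T=\Omega\big(K\log(K/\delta)\big).$$

*Proof.* Independently draw a uniform permutation $\sigma$ of $V$ and a uniform edge $f\in E_S$. Let $P$ be the joint law of $\sigma$, $f$, the scheme's randomness and the outcomes when the input is $\sigma(G-f)$. Let $Q$ be the corresponding law when the input is $\sigma(G)$.

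Let $\mathcal A$ be the event that the output is $\sigma(G-f)$. Then $P(\mathcal A)\ge1-\delta$. Under $Q$, the output is independent of $f$ given $\sigma$, and different choices of $f$ correspond to different wrong outputs. Hence $Q(\mathcal A)\le\delta/|E_S|$.

The two inputs give different noiseless outcomes exactly on the tests that contain $\sigma(f)$ and no other edge of $\sigma(G)$. The preimage of a fixed test under $\sigma$ is a uniform set of the same size. By Lemma 7, the expected number of such tests is at most $C_rT/K$. Using the same noise variables under both laws gives
$$\tfrac12\le P(\mathcal A)-Q(\mathcal A)\le C_rT/K,$$
which proves the first claim.

If $\rho_1>0$, the relative entropy $\eta$ of $\mathrm{Bernoulli}(\rho_0)$ with respect to $\mathrm{Bernoulli}(1-\rho_1)$ is a finite constant. The chain rule and the data processing inequality give
$$\frac{\eta C_rT}K\ge D_{\rm KL}(P\|Q)\ge(1-\delta)\ln\frac{|E_S|}\delta-\ln2\ge\frac14\ln\frac{|E_S|}\delta,$$
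where the last step uses $\delta\le\frac14$. By (10), the right side is at least $\frac1{4r}\ln(K/\delta)$. ∎

Combining Theorem 3 with Theorem 2 for $t=1$ gives the following characterization.

**Corollary 2.** *Suppose that $\rho_1>0$. Let $\mathcal G$ be a family of $r$-graphs on $[n]$ that is closed under isomorphism and edge deletion, and let $K\ge1$ be its largest load. The optimal number of non-adaptive tests for learning each member of $\mathcal G$ with error probability at most $n^{-A}$ is $\Theta(K\log n)$. If $K=n^{\Omega(1)}$, the same holds for error probability $\frac14$.*

For example, consider graphs with at most $k$ edges and maximum degree at most $\Delta$, where $1\le\Delta<n$ and $\Delta\le k\le n\Delta/2$. The optimal number of noisy tests is $\Theta((k+\Delta^2)\log n)$. So at polynomially small error probability, $O(k\log n)$ tests suffice exactly when $\Delta=O(\sqrt k)$.

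## VI. Conclusion

Every uniform hypergraph of load at most $K$ can be learned from $O(K\log n)$ noisy non-adaptive tests, and packed outcomes can be decoded in time $O(K\log^{(t)}n)$ for any fixed $t$. For ER inputs, this answers the questions about hypergraphs and noise raised in [1], and those about decoding time and noise raised in [3].

We leave open (i) whether $O(K)$ time is possible with $O(K\log n)$ tests; (ii) how far the constants, which are large here, can be reduced; (iii) whether pre-processing can be avoided when $K=n^{o(1)}$; and (iv) the exact order for general families with noiseless tests, where our bounds differ by a factor of $\log n$.

## Appendix A: Concentration Inequalities

If $X$ is binomial with mean at most $\mu$, the Chernoff bounds [19, Ch. 4] give
$$\mathbb P[X\ge2\mu]\le e^{-\mu/3},\qquad\mathbb P[X\ge y]\le2^{-y}\quad\text{for }y\ge6\mu.\tag{A1}$$
If $m$ independent events each have probability at most $\eta\le1$, a union bound over subsets gives, for $x>0$,
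$$\mathbb P[\text{at least }x\text{ of them occur}]\le2^m\eta^x.\tag{A2}$$

## Appendix B: Proof of Lemma 1 (Width of ER Hypergraphs)

Let $x=\bar k^{1/r}$, so that $1\le x\le n$ for large $n$. A set $S$ of size $i<r$ has expected degree
$$\bar k\binom ri\Big/\binom ni\le\bar k(r/n)^i\le r^rx^{r-i}.$$
Condition on a particular $r$-set $f\supsetneq S$ being an edge. Then $\deg(S)-1$ is binomial with mean at most $r^rx^{r-i}$. If $\deg(S)>(7r^rx)^{r-i}$, then $\deg(S)-1\ge6r^rx^{r-i}\ge x$. By (A1), this has probability at most $2^{-x}$.

Any set that violates the width bound lies in some edge. Summing over $f$ and $S\subsetneq f$, the bound fails with probability at most $2^r\bar k\,2^{-x}=(2x)^r2^{-x}=o(1)$. ∎
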